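\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}

\begin{document}
\title{\bf Layer-wise Adaptivity Provably Accelerates\\ Federated Learning of Normalized Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Learning (FL), scaling each layer's learning rate by the norm of its weights, as in Fed-LAMB, is observed to save communication rounds. Existing bounds only match those of methods without this scaling. We prove that on networks with normalization layers it changes the order of convergence. The reason is that averaging heterogeneous local models shrinks a normalized layer and drives its effective learning rate up. With two or more local steps, Fed-SGD and the dimension-wise adaptive Fed-AMS need $\Omega(\varepsilon^{-4})$ rounds in the worst case to find an $\varepsilon$-stationary point. This holds with exact gradients, arbitrarily many clients, and a separate learning rate schedule for every layer, and it is tight for Fed-SGD. In particular, neither method has linear speedup on these networks. A single learning rate chosen with hindsight does not help either. A shared layer-wise trust ratio needs only $\mathcal O(\varepsilon^{-3})$ rounds with exact gradients, and restores linear speedup with stochastic ones.
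\end{abstract}

\section{Introduction}

In Federated Learning (FL), $n$ clients train one model without pooling their data. They solve
\begin{equation}\label{eq:opt}
\min_\theta f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\E_{\xi\sim\mathcal X_i}[F_i(\theta;\xi)],
\end{equation}
and the main cost is the number $R$ of communication rounds. In Fed-SGD \citep{mcmahan}, each client takes $T$ local steps per round and the server averages the results. On globally smooth losses, the mean squared gradient is $\mathcal O((nTR)^{-1/2}+R^{-2/3})$ \citep{scaffold,koloskova}. Data heterogeneity enters only the second term. In a long run, doubling the number of clients therefore halves the number of rounds, which is called \emph{linear speedup}.

\citet{fedlamb} combine two kinds of adaptivity in the local steps. The \emph{dimension-wise} kind, taken from Fed-AMS \citep{chen}, divides each coordinate by the root of a shared second moment. The \emph{layer-wise} kind, taken from LAMB \citep{lamb}, makes the step of each layer proportional to the norm of its weights. Their experiments show that the second kind adds much to the first, for instance on ResNet-18 with non-IID data. The rate they state, however, is that of Fed-AMS. This leaves a basic question: \emph{can layer-wise adaptivity do something in FL that dimension-wise adaptivity and careful tuning cannot?}

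We show that it can, on networks whose loss is invariant to the scale of some layers. Batch, layer, group and weight normalization all create this invariance. Such losses are not globally smooth, so the usual FL guarantees do not apply. \textbf{Our contributions} are as follows.
\begin{itemize}
\item \emph{No schedule suffices.} For $T\ge2$ and any per-layer learning rate schedules, Fed-SGD and Fed-AMS, with or without local momentum, have worst-case error $\Omega(G\Delta/\sqrt R)$. Here $G$ measures heterogeneity and $\Delta$ is the initial loss gap (Theorem~\ref{th:schedule}). The bound does not improve with $n$ or $T$, and Fed-SGD attains it with exact gradients (Theorem~\ref{th:tight}).

\item \emph{No global rule suffices.} Without momentum, the same rate holds on a problem with three parameters when one learning rate for all layers is chosen with hindsight, from a range far beyond the stable one. On a fixed problem of this kind, arbitrarily small constant learning rates all end at the same error floor (Theorem~\ref{th:global}).

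\item \emph{A shared trust ratio suffices.} Using the weight norm as in Fed-LAMB, with a normalization common to all clients, gives the rate $\mathcal O((nTR)^{-1/2}+R^{-2/3})$ at no extra communication (Theorem~\ref{th:upper}).
\end{itemize}
The lower bounds are the main new part. To our knowledge, they give the first proof that the weight norm in the trust ratio improves the order of convergence of a federated method.

\section{Background and Related Work}

\noindent\textbf{Layer-wise adaptivity.} LARS \citep{lars} and LAMB \citep{lamb} move layer $\ell$ along a direction $\psi^\ell$ by
\[
\theta^\ell\leftarrow\theta^\ell-\alpha\,\phi(\|\theta^\ell\|)\,\psi^\ell/\|\psi^\ell\|.
\]
In the experiments of \citet{fedlamb}, $\phi$ is the identity. Their analysis and that of \citet{lamb} assume $0<\phi_m\le\phi\le\phi_M$, which limits the weight norm to a constant factor. Relative steps also appear in Adafactor \citep{adafactor}. Recently, \citet{orscale} obtained the standard rate for Muon with a clipped trust ratio, along with a conditional gain over Muon.

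\medskip\noindent\textbf{Normalized networks.} A scale-invariant layer has effective learning rate $\eta/\|\theta^\ell\|^2$ \citep{hoffer}. On one machine, SGD can only increase $\|\theta^\ell\|$. \citet{arora} show that this tunes the learning rate automatically, and we adopt their framework. \citet{cho} optimize such layers on a manifold, and \citet{kosson} relate their rotation speed to LARS and LAMB. In FL, \citet{du} use scale invariance to compare normalization schemes. \citet{wang} analyze the mismatch of batch statistics between clients. The obstacle found here involves no batch statistics.

\medskip\noindent\textbf{Federated learning.} Lower bounds for Fed-SGD on globally smooth problems are due to \citet{scaffold} and \citet{glasgow}. They are compatible with linear speedup. For problems constrained to a compact manifold, \citet{zhang} give a convergent method based on projections and drift correction. Normalizing \emph{updates} separately on each client can prevent convergence \citep{takezawa} or linear speedup \citep{suda}. In our lower bounds, the updates are linear in the gradients within each round, and all clients use the same step sizes.

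\section{Layer-wise Adaptive Federated Learning with Normalization}\label{sec:alg}

\noindent\textbf{Notations.} Write $\theta=(\theta^0,\theta^1,\dots,\theta^h)$. The block $\theta^0$ holds the free parameters, such as the output layer, and may be empty. The layers $\theta^1,\dots,\theta^h$ are \emph{normalized}: multiplying one of them by a positive number leaves every $F_i(\cdot;\xi)$ unchanged. Let $P(\theta)$ be the diagonal matrix equal to $1$ on $\theta^0$ and to $\|\theta^\ell\|$ on layer $\ell\ge1$. Put $\tilde\theta=P(\theta)^{-1}\theta$, and let $\cU$ be the set of points whose normalized layers have norm one. Any loss $F$ with this invariance satisfies, for $P=P(\theta)$ and $\ell\ge1$,
\begin{equation}\label{eq:inv}
\nabla F(\theta)=P^{-1}\nabla F(\tilde\theta),\qquad \nabla^2F(\theta)=P^{-1}\nabla^2F(\tilde\theta)P^{-1},\qquad \langle\nabla_\ell F(\theta),\theta^\ell\rangle=0 .
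\end{equation}
Rescaling can make the raw gradient small without changing the model. As in \citet{arora}, we therefore measure the server iterate $\bar\theta_r$ by the squared gradient at its normalized version,
\[
\cG_r=\|\nabla_0f(\bar\theta_r)\|^2+\sum_{\ell=1}^h\|\bar\theta_r^\ell\|^2\,\|\nabla_\ell f(\bar\theta_r)\|^2 .
\]
A layer that is exactly zero is given gradient zero. No result depends on this convention.

\begin{algorithm}[h]
\caption{Local training with a shared second moment}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\bar\theta_0$, $\beta_1\in[0,1)$, $v_0>0$. Set $m_i=0$ for all $i$, and $\hat v_0=v_0\mathbf 1$.
\For{$r=0,\dots,R-1$}
\State Choose positive learning rates $\eta_r^0,\dots,\eta_r^h$
\For{each client $i$, starting from $\theta_i=\bar\theta_r$, and $t=0,\dots,T-1$}
\State Compute $g=\nabla F_i(\theta_i;\xi)$ on a fresh sample, and set $m_i\leftarrow\beta_1m_i+(1-\beta_1)g$
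\State $\theta_i^\ell\leftarrow\theta_i^\ell-\eta_r^\ell\,m_i^\ell/\sqrt{\hat v_r^\ell}$ for every $\ell$
\EndFor
\State Set $\bar\theta_{r+1}=\frac1n\sum_i\theta_i$, and compute $\hat v_{r+1}$ by the moment rule
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Dimension-wise adaptivity.} A \emph{moment rule} computes $\hat v_{r,j}$, for $r\ge1$, as a continuous function of the $j$-th coordinates of all gradients from earlier rounds. The function is the same for all $j$ and is invariant under relabeling the clients. For some $\nu\in(0,1]$, it satisfies along every run
\begin{equation}\label{eq:rule}
\max\{v_0,\ \nu\min g_j^2\}\ \le\ \hat v_{r,j}\ \le\ \max\{v_0,\ \max g_j^2\},
\end{equation}
where the inner minimum and maximum range over those gradients. There are three main examples.
\begin{itemize}
\item In Fed-AMS, as written by \citet{fedlamb}, each client runs $v\leftarrow\beta_2v+(1-\beta_2)g^2$ from $\hat v_r$. The server takes the maximum of $\hat v_r$ and the average result. Here $\nu=1-\beta_2$ for \emph{every} $v_0$.
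\item Under the assumptions below, the first gradient has norm at most $L$. So Fed-SGD is the constant rule $\hat v_{r,j}=v_0=4L^2$, with $\nu=1$.
\item For the same reason, any rule with $\hat v_{r,j}\ge v_0$ meets the left inequality with $\nu=\min\{1,v_0/L^2\}$. This covers the lazy synchronization of \citet{fedlamb} and, with exact gradients, their Mime-type second moment.
\end{itemize}

\noindent\textbf{Layer-wise adaptivity.} We call \emph{Fed-TR} (trust ratio) the instance of Algorithm~\ref{alg} with $\beta_1=0$,
\[
\eta_r^0=\alpha,\qquad \eta_r^\ell=\alpha\|\bar\theta_r^\ell\|^2\quad(\ell\ge1),
\]
and with the moment rule applied to the scale-free gradients $P(\bar\theta_r)g$. Its step on layer $\ell$ is $\alpha\|\bar\theta_r^\ell\|\psi^\ell$, where $\psi^\ell=\|\bar\theta_r^\ell\|g^\ell/\sqrt{\hat v_r^\ell}$. This has the form of the LAMB step with identity $\phi$, without the division by $\|\psi^\ell\|$.

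That division has to go, because it differs between clients. Take one scalar parameter, $T=1$, no weight decay, and two clients with exact derivatives $2$ and $-1$ at the starting point. Their normalized steps cancel and Fed-LAMB never moves. Its stated guarantee thus fails on heterogeneous data. \citet{takezawa} exhibit the same obstruction for local Muon.

\medskip\noindent\textbf{Data heterogeneity.} Consider Fed-SGD without momentum and with step size $\eta$. Let $g_{i,t}$ be the local gradients of round $r$, and $\theta_i$ the final local models. The orthogonality in \eqref{eq:inv} gives, for $\ell\ge1$,
\begin{equation}\label{eq:norm}
\|\bar\theta_{r+1}^\ell\|^2-\|\bar\theta_r^\ell\|^2=\frac{\eta^2}n\sum_{i,t}\|g_{i,t}^\ell\|^2-\frac1n\sum_i\|\theta_i^\ell-\bar\theta_{r+1}^\ell\|^2 .
\end{equation}
The following heuristic guides the proofs. The first term grows like $T$, and client drift makes the second grow like $T^2$. So $\|\bar\theta_r^\ell\|^4$ falls by about $(\eta_rTG)^2$ per round, and the layer collapses unless $\sum_r(\eta_rTG)^2\lesssim1$. This allows a total step size of only $\sum_r\eta_rT\lesssim\sqrt R/G$. Descending a slope $\varepsilon$ through a height $\Delta$ takes total step size $\Delta/\varepsilon^2$, which suggests $\varepsilon^2\gtrsim G\Delta/\sqrt R$. The work lies in handling large steps, which can make the norm grow back, as well as momentum and preconditioning.

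\section{Theoretical Analysis}

We use the standard assumptions of nonconvex FL, imposed on $\cU$.

\begin{assumption}[Scale invariance]\label{a1}
Each $F_i(\cdot;\xi)$ is invariant to the scale of each normalized layer. The functions $F_i(\cdot;\xi)$ and $f_i$ are twice continuously differentiable wherever these layers are nonzero.
\end{assumption}
\begin{assumption}[Smoothness and bounded gradient]
On $\cU$, $\|\nabla^2f_i\|\le L$ and $\|\nabla F_i(\cdot;\xi)\|\le L$.
\end{assumption}
\begin{assumption}[Bounded variance]
On $\cU$, the stochastic gradients are unbiased, $\E\|\nabla F_i-\nabla f_i\|^2\le\sigma^2$, and $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le G^2$.
\end{assumption}
\begin{assumption}[Initialization]\label{a4}
$f(\bar\theta_0)-\inf f\le\Delta$, and $1\le\|\bar\theta_0^\ell\|\le2$ for $\ell\ge1$.
\end{assumption}

A \emph{problem} is an instance of \eqref{eq:opt}, with a starting point, that satisfies Assumptions~\ref{a1}--\ref{a4}. All layers start at the same scale and share one smoothness constant, so any imbalance between their norms is created by training. Our main result is the following.

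\begin{theo}[No schedule suffices]\label{th:schedule}
Let $n$ be even, $T\ge2$, $0<\Delta\le G\le L$ and $R\ge(G/\Delta)^2$. Fix $\beta_1\in[0,1)$, $v_0>0$, a moment rule, and any positive numbers $\eta_r^1,\eta_r^2$ for $0\le r<R$. There is a problem with $\sigma=0$, two normalized layers and no free parameters on which Algorithm~\ref{alg} has
\[
\min_{0\le r\le R}\cG_r\ \ge\ c\,\frac{G\Delta}{\sqrt R}.
\]
The constant $c>0$ depends only on $\beta_1$ and $\nu$. The layer widths do not depend on the schedule.
\end{theo}

The schedules are unrestricted. They may use warm-up, restarts or very large steps. Both they and $v_0$ may be tuned to $R,n,T,L,G$ and $\Delta$.

We next let the learning rates depend on the problem. The problems of the next theorem have one free scalar and one normalized layer in $\mathbb R^2$, and every moment rule gives both coordinates of that layer the same value. Round $r$ is then described by two step sizes, $\omega_r^\ell=\eta_r^\ell/\sqrt{\hat v_r^\ell}$ for $\ell=0,1$. We allow all runs with
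\begin{equation}\label{eq:q}
\omega_r^1\ \ge\ \kappa^{-1}\|\bar\theta_r^1\|^q\,\omega_r^0\qquad\text{for all }r,
\end{equation}
where $\kappa\ge1$ and $0\le q<2$. If $\eta_r^0=\eta_r^1$, however this common value is chosen, then Fed-SGD satisfies \eqref{eq:q} with $q=0$ and $\kappa=1$. On these problems, every other moment rule then satisfies it with $q=1$ and $\kappa=\max\{1,L/\sqrt{v_0}\}$; see Appendix~\ref{app:global}.

\begin{theo}[No global rule suffices]\label{th:global}
Let $n$ be even, $T\ge2$, $0<\Delta\le G\le L$ and $\beta_1=0$. There is an absolute constant $c>0$ for which the following hold, on problems with three parameters and $\sigma=0$.
\begin{enumerate}
\item[(a)] For each $R\ge(G/\Delta)^2$, $\kappa$ and $q$, there is one problem on which every run satisfying \eqref{eq:q} and $\omega_r^0\le\sqrt R/G$ has
\[
\min_{0\le r\le R}\cG_r\ \ge\ \frac{c\sqrt{2-q}}{\kappa}\cdot\frac{G\Delta}{\sqrt R}.
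\]
\item[(b)] There is one problem with the following property. Take any infinite run that satisfies \eqref{eq:q} and has nonincreasing $\omega_r^0\le1/G$. If $\sum_r(\omega_r^0)^2=\infty$, then $\cG_r\ge c\Delta^2$ infinitely often. If $\inf_r\omega_r^0>0$, then for all large $r$,
\[
\cG_r\ge c\Delta^2\qquad\text{and}\qquad f(\bar\theta_r)\ge f(\bar\theta_0)-\omega_0^0\Delta^2 .
\]
\end{enumerate}
\end{theo}

The cap in (a) is at least $\sqrt R/2$ times the usual stability limit $2/L$. Part (b) includes the schedule $\eta_r\propto(r+1)^{-1/2}$. It also shows that a small constant learning rate eventually gives back almost all of its progress. The trust ratio corresponds to the excluded exponent $q=2$, and it avoids both lower bounds.

\begin{theo}[The trust ratio suffices]\label{th:upper}
Let $\kappa_0=\max\{1,2L/\sqrt{v_0}\}$ and $V^2=G^2+\sigma^2/T$. For all $n,T,R$ there is a constant $\alpha$ such that Fed-TR, with any moment rule and on every problem, satisfies
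\[
\frac1R\sum_{r=0}^{R-1}\E\,\cG_r\ \le\ C\kappa_0\left[\sigma\sqrt{\frac{L\Delta}{nTR}}+\Big(\frac{L\Delta V}{R}\Big)^{2/3}+\frac{L\Delta}R\right].
\]
Here $C$ is an absolute constant, and $\kappa_0=1$ for the constant rule.
\end{theo}

\begin{theo}[Tightness]\label{th:tight}
Let $\sigma=0$ and $\Delta\le L$. Fed-SGD without momentum, with one suitable constant learning rate, satisfies $\frac1R\sum_{r<R}\cG_r\le C\,(G\Delta/\sqrt R+L^2/R)$ on every problem.
\end{theo}

Solving Theorems~\ref{th:schedule}, \ref{th:upper} and \ref{th:tight} for $R$ gives the separation.

\begin{coro}
Fix $0<\Delta\le G\le L$, $\beta_1$ and $\beta_2$. Let $n$ be even, $T\ge2$, and $\varepsilon$ small. With the best schedules, the worst-case number of rounds needed for $\min_r\E\,\cG_r\le\varepsilon^2$ is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & exact gradients & stochastic gradients\\\midrule
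Fed-SGD & $\Theta(\varepsilon^{-4})$ & $\Omega(\varepsilon^{-4})$, uniformly in $n,T$\\
Fed-AMS & $\Omega(\varepsilon^{-4})$ & $\Omega(\varepsilon^{-4})$, uniformly in $n,T$\\
Fed-TR & $\mathcal O(\varepsilon^{-3})$ & $\mathcal O\big(\sigma^2/(nT\varepsilon^4)+V/\varepsilon^{3}\big)$\\\bottomrule
\end{tabular}
\end{center}
\end{coro}

\noindent\textbf{The bound in \citet{arora}:} On one machine with exact gradients, a constant learning rate already gives $\mathcal O(1/R)$. Theorem~\ref{th:tight} gives the same order when $G=0$. The slow rate comes from combining local steps with heterogeneous data, so this benefit of the trust ratio is specific to FL.

\medskip\noindent\textbf{The bound in \citet{fedlamb}:} Multiplying the learning rates by a function $\phi\in[\phi_m,\phi_M]$ of the layer norms only multiplies $\kappa$ in \eqref{eq:q} by $\phi_M/\phi_m$. Theorem~\ref{th:global} then still applies. The acceleration comes from the unclipped identity scaling, which their experiments use and their assumption on $\phi$ excludes.

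\medskip\noindent\textbf{Scope:} The lower bounds use constructed losses with exact scale invariance, and they concern plain model averaging. They do not cover control variates, as in SCAFFOLD and the full Mime algorithm \citep{scaffold,mime}, or server-side optimizers \citep{reddi}. We do not claim that Fed-TR is optimal among all federated algorithms.

\section{Conclusion}

On one machine, normalization lowers the effective learning rate over time. Under federated averaging with heterogeneous clients it can raise it instead. We have shown that this costs Fed-SGD and Fed-AMS their linear speedup, and a factor $1/\varepsilon$ in rounds with exact gradients. Rates that are layer-wise but fixed in advance do not repair this, and neither do rates that are adaptive but global. A shared trust ratio, which is both layer-wise and adaptive, does.

\appendix
\section{Theoretical Analysis}

\subsection{Intermediary Lemmas}

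The first lemma is the usual client drift estimate \citep{scaffold}, applied near $\cU$. Write $\|g\|_D^2=\langle g,Dg\rangle$.

\begin{lem}\label{lem:round}
Let $u\in\cU$ and $g=\nabla f(u)$. Let $0\prec D\preceq I$ be diagonal, and let $0<s\le c_0/L$ for a small absolute constant $c_0$. Let each client run $u_i^{t+1}=u_i^t-(s/T)D\nabla F_i(u_i^t;\xi_i^t)$ from $u_i^0=u$, and put $u^+=\frac1n\sum_iu_i^T$. Then all these stochastic gradients have norm at most $2L$, and
\begin{gather*}
\mathcal E:=\max_{t\le T}\frac1n\sum_i\E\|u_i^t-u\|^2\le Cs^2(\|g\|_D^2+V^2),\\
\E f(u^+)\le f(u)-\frac s4\|g\|_D^2+Cs^3L^2V^2+\frac{Cs^2L\sigma^2}{nT}.
\end{gather*}
\end{lem}
\begin{proof}
Consider the ball of radius $1/2$ around $u$. By \eqref{eq:inv}, stochastic gradients there are bounded by $2L$, Hessians by $4L$, and variances by $4\sigma^2$. For $c_0\le1/4$, all iterates stay in this ball. Split each gradient into $\nabla f_i(u)$, the change $\nabla f_i(u_i^t)-\nabla f_i(u)$, and a martingale difference. This gives
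\[
\mathcal E\le3s^2(\|g\|_D^2+G^2)+48s^2L^2\mathcal E+12s^2\sigma^2/T,
\]
and hence the first bound. The same splitting gives $u^+-u=-sD(g+e+e')$, where $\E\|e\|^2\le16L^2\mathcal E$, $\E e'=0$ and $\E\|e'\|^2\le4\sigma^2/(nT)$. By Taylor's theorem,
\[
\E f(u^+)\le f(u)-\frac s2\|g\|_D^2+8sL^2\mathcal E+6Ls^2\Big(\|g\|_D^2+16L^2\mathcal E+\frac{4\sigma^2}{nT}\Big).
\]
Insert the first bound and take $c_0$ small.
\end{proof}

Both lower bounds use a symmetry. Group some coordinates into disjoint pairs, each inside one layer, and let $\Pi$ swap the two coordinates of every pair. A pair $(a,a')$ has \emph{even part} $(a+a')/\sqrt2$ and \emph{odd part} $(a-a')/\sqrt2$.

\begin{lem}\label{lem:mirror}
Suppose that gradients are exact and $\Pi\bar\theta_0=\bar\theta_0$. Let half of the clients have loss $f_+$ and half have loss $f_-=f_+\circ\Pi$. Then the even and odd parts of each pair are updated with the same step size. Averaging sets all odd parts to zero, and keeps the even parts and unpaired coordinates of a $+$ client.
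\end{lem}
\begin{proof}
We show by induction that $\Pi$ maps the iterates, gradients and momenta of a $+$ client to those of a $-$ client. If this holds before round $r$, the gradient histories of the two coordinates of a pair differ by a relabeling of the clients. The moment rule gives them equal values, so the updates of round $r$ commute with $\Pi$. Both claims follow.
\end{proof}

From now on we follow a $+$ client, and call its negative gradient a \emph{force}. Put $\mu=1-\beta_1$. With this sign convention, the momentum is a nonnegative combination of the forces seen so far. The current force has weight $\mu$. The weights sum to at most one, both at a fixed time and over the lifetime of a fixed force.

\subsection{Proof of Theorem~\ref{th:schedule}}

The loss is a sum over two layers, of types A and B. Type B keeps a large gradient while its sum of squared learning rates is within a budget. Type A collapses once its sum exceeds the budget, and then freezes at a nonstationary point.

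\medskip\noindent\textbf{Constants.} Fix smooth nondecreasing functions $\zeta,\Psi,\Phi$ as follows.
\begin{itemize}
\item $\zeta=0$ on $(-\infty,\frac14]$ and $\zeta=1$ on $[\frac12,\infty)$.
\item $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$.
\item $\Phi(t)=t$ on $[0,1]$, and $\Phi$ is constant on $(-\infty,-1]$ and on $[2,\infty)$.
\end{itemize}
Let $C_1=2(\sup\Phi'+\sup\Psi'\cdot\sup|\Phi|)$. For constants $c_1,c_2$ chosen below, put
\begin{gather*}
k=\frac5{\sqrt\mu},\qquad K=\frac3{\sqrt\nu},\qquad\lambda_0=c_1G,\qquad\gamma=c_2\Delta,\qquad S=\frac{18k}{\mu^2\lambda_0},\\
J=\lceil4KSC_1\gamma\sqrt R\,\rceil,\qquad\delta=\frac1{32K\sqrt J},\qquad\tau=\frac\delta{2KS},\qquad p=\lceil\lambda_0^2/\tau^2\rceil,\qquad\varepsilon=\gamma\delta .
\end{gather*}
Then $\tau\sqrt{2J}\le\lambda_0$, so $p\ge2J$. Each layer has $p$ pairs and two unpaired coordinates. Define the rescaled schedule
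\[
s_r^\ell=T\eta_r^\ell d_r,\qquad d_0=v_0^{-1/2},\qquad d_r=\max\{v_0,\tau^2\}^{-1/2}\quad(r\ge1).
\]
When discussing one layer, we drop $\ell$ and write $\theta$ for that layer.

\medskip\noindent\textbf{Type A.} Let $x$ and $z$ be $p^{-1/2}$ times the sums of the even and odd parts, and let $w,w'$ be the unpaired coordinates. Fix a smooth function $H$ on $\mathbb R^2\setminus\{0\}$ that is scale invariant, odd in $z$, and equal to $k\arctan(z/(kx))$ for $x>0$. For a parameter $\lambda\in[0,\lambda_0]$, set
\[
f_\pm^A=\mp\lambda\,\zeta\Big(\frac{x^2+z^2}{\|\theta\|^2}\Big)H(x,z)-2\varepsilon\,\zeta\Big(\frac{w^2+w'^2}{\|\theta\|^2}\Big)\frac{ww'}{w^2+w'^2}.
\]
Start with all pairs equal and $(x,z,w,w')=(1,0,w_0,0)$, where $w_0\in[0,1]$.

\medskip\noindent\textbf{Type B.} Let $u_1,\dots,u_J$ be the even parts of the first $J$ pairs. Let $y$ be $J^{-1/2}$ times the sum of the even parts of the next $J$ pairs. Let $e_1,\dots,e_{2J}$ be the odd parts of these $2J$ pairs. With $a_0=1$ and $a_j=u_j/(\delta y)$, set
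\[
f_\pm^B=\zeta\Big(\frac y{\|\theta\|}\Big)\Big[-\gamma\delta^2\sum_{j=1}^J\Psi(a_{j-1})\Phi(a_j)\ \mp\ \frac\tau y\sum_{j=1}^{2J}e_j\Big].
\]
Start at the unit vector with $y=1$. The first sum adapts the chain of \citet{carmon} to the sphere. The second sum makes all gradient coordinates comparable, which neutralizes the preconditioner.

\medskip\noindent\textbf{Checking the assumptions.} Put $f_\pm=f_\pm^A+f_\pm^B$. These functions are smooth and scale invariant, and Lemma~\ref{lem:mirror} applies. On the unit sphere, every denominator $x^2+z^2$, $w^2+w'^2$ or $y$ is at least $1/4$ on the support of its cutoff. The terms with sign $\mp$ thus have first and second derivatives bounded by $C(k)\lambda_0$. Choose $c_1=c_1(\beta_1)$ so that this is at most $G/2$.

As a function of $u/y$, the chain has size $\mathcal O(\gamma\delta^2J)$, gradient $\mathcal O(\gamma\delta\sqrt J)$, and a tridiagonal Hessian with entries $\mathcal O(\gamma)$. So on $\cU$, the mean loss $f$ and its first two derivatives are $\mathcal O(\gamma)$, with absolute constants. Since $\Delta\le G\le L$, we can choose $c_2=c_2(\beta_1,\nu)$ so that all assumptions hold and
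\begin{equation}\label{eq:small}
4KSC_1\gamma\le\mu,\qquad\text{hence}\qquad C_1\gamma\delta\le\tau/2 .
\end{equation}
As $R\ge(G/\Delta)^2$, we have $J=\mathcal O(\Delta\sqrt R/G)$. Therefore $\varepsilon^2\ge c\,G\Delta/\sqrt R$, and it suffices to prove $\cG_r\ge\varepsilon^2$ for all $r\le R$.

\begin{lem}\label{lem:chain}
Suppose that $r_1\le R$ and that a layer of type B has $\sum_{r<r_1}s_r^2\le S^2$. Then it contributes at least $\varepsilon^2$ to $\cG_r$ for every $r\le r_1$.
\end{lem}
\begin{proof}
We show by induction over the local steps of rounds $r<r_1$ that
\begin{equation}\label{eq:I}
\tfrac12\le y\le1,\qquad 0\le u_j\le3\delta,\qquad 0\le e_j\le2K\tau s_r\le\delta .
\end{equation}
The induction also maintains that the $J$ pairs defining $y$ are equal, and that unused coordinates are zero. Suppose all this holds at the points queried so far.

\emph{Forces.} At these points $\|\theta\|^2\le y^2+11\delta^2J\le2y^2$, so the cutoff is locally one. Unused coordinates thus feel no force, and the pairs defining $y$ have identical histories. The force on $e_j$ is $\tau/y\in[\tau,2\tau]$. The force on $u_j$ is
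\[
Q_j=\frac{\gamma\delta}y\big[\Psi(a_{j-1})\Phi'(a_j)+\Psi'(a_j)\Phi(a_{j+1})\big]\in[0,C_1\gamma\delta],
\]
without the second term if $j=J$. It vanishes when $a_j\ge2$. The force on $y$ is $-Q_0-Q_0'$, where
\[
0\le Q_0=\delta\sum_{j=1}^Ja_jQ_j\le2\delta\sum_{j=1}^JQ_j,\qquad 0\le Q_0'=\frac\tau{y^2}\sum_je_j\le16K\tau^2Js_r\le8\tau\delta J .
\]

\emph{Step sizes.} By \eqref{eq:small}, each $Q_j$ with $j\ge1$ is at most $\tau/2$, and so is $(Q_0+Q_0')/\sqrt J$. Every used pair therefore has an even force of size at most $\tau/2$ and an odd force in $[\tau,2\tau]$. Both of its gradient coordinates have absolute value in $[\tau/3,2\tau]$. By \eqref{eq:rule}, its step size in round $r$ lies in $[s_r/(2T),\,Ks_r/T]$.

\emph{The next iterate.} Each $e_j$ starts the round at zero and has momentum in $[0,2\tau]$, which gives its bound in \eqref{eq:I}. Each $u_j$ is nondecreasing, and its force vanishes once $u_j\ge2\delta$. The crossing step and the decaying momentum add at most $KSC_1\gamma\delta/\mu\le\delta$. So $u_j\le3\delta$.

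The coordinate $y$ is nonincreasing. Momentum is linear in the forces, and step sizes within a round differ by a factor at most $2K$. The total decrease of $y$ due to $Q_0$ is thus at most $4K\delta\sum_ju_j\le12K\delta^2J$. The map from forces to momenta is a contraction in $\ell_2$ over time. By Cauchy--Schwarz, the total decrease due to $Q_0'$ is at most
\[
(KS/\sqrt T)\cdot(16K\tau^2JS\sqrt T)=4\delta^2J .
\]
The two decreases sum to less than $1/2$. This proves \eqref{eq:I}.

\emph{Progress.} For $j\ge2$, the coordinate $u_j$ stays zero while $u_{j-1}\le\delta/4$. So the periods in which $u_1,\dots,u_J$ rise from zero to above $\delta/4$ are disjoint. The total rise available over disjoint periods is at most
\[
KC_1\gamma\delta\sum_{r<r_1}s_r\le KC_1\gamma\delta S\sqrt R\le J\delta/4 .
\]
Hence $u_J\le\delta/4$ and $a_J<1$ throughout. At a server iterate, take the first $j$ with $a_j<1$. Then $a_{j-1}\ge1$, so $\|\theta\|\,|\partial f/\partial u_j|\ge yQ_j\ge\gamma\delta=\varepsilon$.
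\end{proof}

We turn to type A. Suppose that its first cutoff is one and its second is zero near every query point. Then all pairs stay equal, $w$ and $w'$ do not move, and $(x,z)$ is driven by the force
\begin{equation}\label{eq:force}
\lambda\,(-z,x)/N,\qquad N=x^2+z^2/k^2,
\end{equation}
with one step size $\omega_r$ per round. Averaging resets $z$ to zero. This closed recursion, including its moment rule, does not involve $w_0$. We call it the \emph{planar system} and run it while $x>0$. Let $X_r$ be the value of $x$ at the start of round $r$, so that $X_0=1$.

\begin{lem}\label{lem:collapse}
If $\sum_{r\le r_1}s_r^2>S^2$, there are $\lambda\in(0,\lambda_0]$ and $r^*\le r_1+1$ for which the planar system has $X_{r^*}=0$, and $x>0$ at every query point of the rounds before $r^*$.
\end{lem}
\begin{proof}
Let $\Lambda$ be the set of $\lambda\in[0,\lambda_0]$ for which all local iterates of rounds $0,\dots,r_1$, final ones included, have $x>0$.

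\emph{Step 1: $\lambda_0\notin\Lambda$.} Let $0<\lambda\in\Lambda$. By the signs in \eqref{eq:force}, $z\ge0$ and $x$ is nonincreasing over the whole run. Fix $r\le r_1$. Let $(x_t,z_t)$ be the iterates of this round divided by $X_r$, and put $N_t=x_t^2+z_t^2/k^2$,
\[
b=\omega_r\lambda/X_r^2,\qquad Z_t=b\sum_{j<t}x_j/N_j .
\]
Every force on $z$ in earlier rounds was at most $\lambda/x\le\lambda/X_r$. The properties of the momentum weights give
\begin{equation}\label{eq:steps}
x_t-x_{t+1}\ge\frac{\mu bz_t}{N_t},\qquad z_{t+1}-z_t\ge\frac{\mu bx_t}{N_t},\qquad \mu Z_t\le z_t\le Z_t+bt .
\end{equation}
We have $Z_1=b$. For $t\ge1$, the inequality $N_t\ge2x_tz_t/k$ gives $Z_{t+1}-Z_t\le kb/(2\mu Z_t)$. This increment is always at most $k/(2\mu)$, and it is at most $b$ once $Z_t\ge k/\mu$. Hence $Z_t\le bt+2k/\mu$. Also, since $0<x_{t+1}\le x_t\le1$,
\[
\frac{z_{t+1}}{x_{t+1}}-\frac{z_t}{x_t}=\frac{x_t(z_{t+1}-z_t)+z_t(x_t-x_{t+1})}{x_tx_{t+1}}\ge\mu b\,\frac{x_t^2+z_t^2}{N_t}\ge\mu b .
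\]
We have shown that
\begin{equation}\label{eq:zq}
z_t\le2bT+2k/\mu,\qquad z_t/x_t\ge\mu bt .
\end{equation}

Suppose that $bT\ge2k/\mu$. For $T/2\le t<T$, \eqref{eq:zq} gives $kx_t\le z_t\le3bT$. So $N_t\le2z_t^2/k^2$ and $x_t-x_{t+1}\ge\mu k^2/(6T)$. There are $\lfloor T/2\rfloor\ge T/3$ such steps. They lower $x_t$ by at least $\mu k^2/18>1$, a contradiction.

Therefore $bT<2k/\mu$, which gives $z_t\le6k/\mu$ and $N_t\le37/\mu^2$. By \eqref{eq:steps} and \eqref{eq:zq}, $x_{t+1}\le x_t(1-\mu^4b^2t/37)$. Since $\sum_{t<T}t\ge T^2/4$, we get $x_T\le\exp(-\mu^4b^2T^2/148)$. The exponent has absolute value below one, so
\begin{equation}\label{eq:drop}
X_r^2-X_{r+1}^2\ge\frac{\mu^4}{300}\Big(\frac{\omega_r\lambda T}{X_r}\Big)^2 .
\end{equation}
The force \eqref{eq:force} has norm at most $\lambda k/x$. So every earlier gradient coordinate is at most $\lambda k/(X_r\sqrt p)\le k\tau/X_r$ in absolute value. By \eqref{eq:rule}, $\omega_rT\ge s_rX_r/k$. Summing \eqref{eq:drop} gives $\sum_{r\le r_1}s_r^2\le300k^2/(\mu^4\lambda^2)$. For $\lambda=\lambda_0$ this is less than $S^2$, so $\lambda_0\notin\Lambda$.

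\emph{Step 2: exact collapse.} The moment rule is continuous, so $\Lambda$ is relatively open in $[0,\lambda_0]$. It contains $0$. Let $\lambda^*\in(0,\lambda_0]$ be the smallest value outside $\Lambda$. Under $\lambda^*$, consider the first iterate with $x\le0$, say iterate $t\ge1$ of round $r\le r_1$. By continuity as $\lambda\uparrow\lambda^*$, it has $x=0$. It also has $z>0$.

The force \eqref{eq:force} is continuous at this point, and its $x$-component is strictly negative. If $t<T$, the next iterate would thus have $x<0$ for $\lambda$ slightly below $\lambda^*$, which is impossible. Hence $t=T$ and $X_{r+1}=0$. Take $r^*=r+1$.
\end{proof}

\noindent\textbf{End of the proof.} If $\sum_{r<R}(s_r^\ell)^2\le S^2$ for both layers, assign the types arbitrarily, take $\lambda=w_0=0$, and apply Lemma~\ref{lem:chain} with $r_1=R$.

Otherwise, let $r_1$ be the first round at which $\sum_{r\le r_1}(s_r^\ell)^2>S^2$ for some layer. Give that layer type A, with $\lambda$ and $r^*$ from Lemma~\ref{lem:collapse}. Give the other layer type B. Lemma~\ref{lem:chain} yields $\cG_r\ge\varepsilon^2$ for $r\le r_1$, and hence for all $r<r^*$.

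For small $w_0>0$, the cutoffs of layer A are locally one and zero at the finitely many query points before round $r^*$. So the layer follows the planar system. At the start of round $r^*$, its only nonzero coordinate is $w=w_0$. Its force there is $2\varepsilon/w_0$ along $w'$, so $\cG_{r^*}\ge4\varepsilon^2$.

Suppose that $r^*<R$. All earlier gradients in the coordinate $w'$ were zero, so its second moment equals $v_0$. The next step raises $w'$ by $2\mu\varepsilon\eta_{r^*}/(w_0\sqrt{v_0})$. Later contributions of this one force also point along $+w'$, because the preconditioner is diagonal and positive.

All other displacements stay bounded as $w_0\downarrow0$. Indeed, there are finitely many steps, each of size at most $\eta_r/\sqrt{v_0}$. The earlier momentum does not depend on $w_0$. Later forces are at most $L$ while the layer has norm at least one, and for small $w_0$ this norm condition persists by induction. So for $r^*<r\le R$, the direction of the layer tends to the $w'$-axis as $w_0\downarrow0$. At the unit vector on that axis, the gradient of $f$ in this layer has norm $2\varepsilon$. A small enough $w_0$ therefore gives $\cG_r\ge\varepsilon^2$ for all remaining $r$. \qed

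\subsection{Proof of Theorem~\ref{th:global}}\label{app:global}

\noindent\textbf{The problem.} Let $y$ be the free parameter. The normalized layer is one pair, with even part $x$ and odd part $z$. Put $u=z/\sqrt{x^2+z^2}$, which is the output of a weight-normalized linear neuron. Let $M=1024$, and fix smooth functions $\psi_0,\chi_0$ as follows.
\begin{itemize}
\item $\psi_0'$ is nondecreasing, equal to $-1$ on $(-\infty,1]$, and equal to $M$ on $[2,\infty)$.
\item $\chi_0(0)=0$ and $0\le\chi_0'\le M$, with $\chi_0'=M$ on $[0,2]$ and $\chi_0'=0$ outside $[-1,3]$.
\end{itemize}
For $Y\ge1$, $\lambda=c_1G$ and $\gamma=c_2\Delta$, set
\[
f_\pm=\gamma\psi_0(y/Y)+\gamma\chi_0(y/Y)\,u^2\mp\lambda u,\qquad\varepsilon=\gamma/Y .
\]
Start from $(y,x,z)=(0,1,0)$. Small absolute constants $c_1,c_2$ ensure all assumptions, and also $\gamma\sup|\chi_0|\le\lambda/4$. Lemma~\ref{lem:mirror} applies. By construction,
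\begin{equation}\label{eq:dy}
-\partial_yf_\pm\le\varepsilon\ \text{ everywhere},\qquad-\partial_yf_\pm\le\varepsilon(1-Mu^2)\ \text{ if }y\ge0 .
\end{equation}
Write the server iterate as $(\bar y_r,X_r,0)$. If $\bar y_r\le Y$, then $\cG_r\ge\varepsilon^2$.

\medskip\noindent\textbf{The norm never grows.} Suppose $X_r>0$. Divide $(x,z)$ by $X_r$, and put $b=\omega_r^1\lambda/X_r^2$ and $N_t=x_t^2+z_t^2$. The local steps are
\[
x_{t+1}=x_t\Big(1-\frac{b\iota_tu_t}{N_t}\Big),\qquad z_{t+1}=z_t+\frac{b\iota_tx_t^2}{N_t^{3/2}},\qquad\iota_t=1-\frac{2\gamma\chi_0(y_t/Y)u_t}\lambda\in[\tfrac12,\tfrac32].
\]
Each step is orthogonal to $(x_t,z_t)$, and $\iota_0=1$. So $N_t\ge N_1=1+b^2$ for $t\ge1$, and $b\iota_tu_t/N_t\le3/4$. For every $b>0$, then, $x_t$ is positive and nonincreasing and $z_t$ is increasing. In particular, $0<X_{r+1}\le X_r$.

All earlier query points thus have layer norm at least $X_r$, and gradient at most $L/X_r$ in that layer. By \eqref{eq:rule}, equal learning rates give $\omega_r^1/\omega_r^0\ge\min\{1,X_r\sqrt{v_0}/L\}$. This proves the claim made after \eqref{eq:q}.

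If $z_t\le x_t$, each earlier increment of $z$ in the round is at least $b/(4\sqrt2)$, and $N_t\le2$. Otherwise $u_t\ge1/\sqrt2$. In both cases,
\begin{equation}\label{eq:u}
u_t\ge\tfrac18\min\{bt,1\}.
\end{equation}
Call the round \emph{small} if $bT\le1$, and \emph{large} otherwise.

\medskip\noindent\textbf{Small rounds have a finite budget.} In a small round $z_t\le3/2$, so $N_t\le4$. By \eqref{eq:u}, $x_{t+1}\le x_t(1-b^2t/64)$, and hence $X_{r+1}\le X_r\exp(-b^2T^2/256)$. Put $a=2(2-q)\in(0,4]$. Using \eqref{eq:q},
\[
X_r^a-X_{r+1}^a\ge\frac{a}{512}X_r^ab^2T^2\ge\frac{2-q}{256}\Big(\frac{\omega_r^0T\lambda}\kappa\Big)^2 .
\]
Since $X_r$ is nonincreasing in all rounds and $X_0=1$,
\begin{equation}\label{eq:budget}
\sum_{r\text{ small}}(\omega_r^0T)^2\le\frac{256\kappa^2}{(2-q)\lambda^2}.
\end{equation}
By \eqref{eq:dy}, a small round increases $\bar y_r$ by at most $\omega_r^0T\varepsilon$.

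\medskip\noindent\textbf{Large rounds move backwards.} In a large round, \eqref{eq:u} gives $1-Mu_t^2\le1-16t^2/T^2$. The right side decreases in $t$. Its sum over $0\le t<T$ is at most $-T$, because $\sum_{t<T}t^2\ge T^3/8$. So all of its tail sums are nonpositive.

If $y_t\ge0$ for all $t<T$, then \eqref{eq:dy} gives $y_T\le y_0-\omega_r^0T\varepsilon$. Otherwise take the last $t<T$ with $y_t<0$. Then $y_{t+1}\le\omega_r^0\varepsilon$, and the remaining increments have a nonpositive sum. In both cases,
\begin{equation}\label{eq:large}
\bar y_{r+1}\le\max\{\bar y_r-\omega_r^0T\varepsilon,\ \omega_r^0\varepsilon\}.
\end{equation}

\noindent\textbf{Part (a).} By \eqref{eq:budget}, \eqref{eq:large} and Cauchy--Schwarz, all $r\le R$ satisfy
\[
\bar y_r\le\varepsilon\Big(\frac{\sqrt R}G+\frac{16\kappa\sqrt R}{\lambda\sqrt{2-q}}\Big)\le\varepsilon W,\qquad W:=\frac{C\kappa\sqrt R}{G\sqrt{2-q}} .
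\]
Choose $Y^2=\max\{1,\gamma W\}$, so that $\bar y_r\le Y$. Then $\cG_r\ge\varepsilon^2=\min\{\gamma^2,\gamma/W\}$. Since $R\ge(G/\Delta)^2$, this is the stated bound.

\medskip\noindent\textbf{Part (b).} Take $Y=1$, so that $\varepsilon=\gamma$ and $\omega_r^0\varepsilon\le1$. Suppose that $\sum_r(\omega_r^0)^2=\infty$ and that $\bar y_r>1$ for all $r\ge r_0$. By \eqref{eq:large}, each large round from $r_0$ on lowers $\bar y_r$ by at least $\omega_r^0T\varepsilon$. With \eqref{eq:budget}, the partial sums of $\sum_{r\ge r_0}\omega_r^0(\bar y_{r+1}-\bar y_r)$ then tend to $-\infty$. But $\omega_r^0$ is nonincreasing, so summation by parts bounds them below by $-\omega_{r_0}^0\bar y_{r_0}$. Hence $\bar y_r\le1$, and $\cG_r\ge\gamma^2$, infinitely often.

If $\inf_r\omega_r^0>0$, then \eqref{eq:budget} allows only finitely many small rounds. By \eqref{eq:large}, $\bar y_r\le\omega_0^0\gamma\le1$ for all large $r$. For these $r$, we have $\cG_r\ge\gamma^2$ and $f(\bar\theta_r)=f(\bar\theta_0)-\gamma\bar y_r\ge f(\bar\theta_0)-\omega_0^0\Delta^2$. \qed

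\subsection{Proof of Theorem~\ref{th:upper}}

In round $r$, change variables to $u=P(\bar\theta_r)^{-1}\theta$. By \eqref{eq:inv}, the round of Fed-TR becomes that of Lemma~\ref{lem:round}, with $s=\alpha T/\sqrt{v_0}$ and $D=\operatorname{diag}(\sqrt{v_0/\hat v_r})$. For $s\le c_0/L$, the gradients passed to the moment rule have norm at most $2L$. So $\kappa_0^{-1}I\preceq D\preceq I$. The change of variables does not affect $f$, so the descent inequalities telescope to
\[
\frac1R\sum_{r<R}\E\,\cG_r\le C\kappa_0\Big(\frac\Delta{sR}+s^2L^2V^2+\frac{sL\sigma^2}{nT}\Big).
\]
Choose $\alpha$ so that
\[
s=\min\Big\{\frac{c_0}L,\ \Big(\frac\Delta{L^2V^2R}\Big)^{1/3},\ \Big(\frac{\Delta nT}{L\sigma^2R}\Big)^{1/2}\Big\}.
\]
This gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{th:tight}}

Use the step size $\eta=s/(2T)$ on all layers, where $s=c\min\{1/L,1/(G\sqrt R)\}$ and $c\le c_0$. Suppose that $\|\bar\theta_r^\ell\|^2\in[\frac12,5]$ for all $\ell\ge1$ and all $r<R'$, where $R'\le R$. In the variables $u$, each of these rounds is that of Lemma~\ref{lem:round} with $D=\frac12P(\bar\theta_r)^{-2}$, and $\frac1{10}I\preceq D\preceq I$. Hence
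\begin{equation}\label{eq:sum}
s\sum_{r<R'}\cG_r\le C(\Delta+Rs^3L^2G^2).
\end{equation}
Both terms on the right of \eqref{eq:norm} lie between zero and $\frac{\eta^2T}n\sum_{i,t}\|g_{i,t}\|^2$. By the drift bound of Lemma~\ref{lem:round}, this is at most $Cs^2(\cG_r+G^2)$. Using \eqref{eq:sum} and $\Delta\le L$,
\[
\big|\,\|\bar\theta_{R'}^\ell\|^2-\|\bar\theta_0^\ell\|^2\big|\le C(s\Delta+Rs^2G^2)\le\tfrac12
\]
for a small absolute constant $c$. By induction, the squared norms stay in $[\frac12,5]$ up to round $R$. Now take $R'=R$ in \eqref{eq:sum} and divide by $sR$. \qed

\end{document}
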